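# How Many Users Does It Take to Learn when Users Choose?

Claude

*Autonomous unpublished manuscript*

## Abstract

Services that compete for a stream of users learn from the people who pick them. Su and Dean showed that multi-learner streaming gradient descent (MSGD) converges to stationary points of the overall loss when a fraction $\zeta$ of choices are random and the rest go to the best model. They gave no rate. We determine the best possible rates, up to logarithmic factors, for two services with smooth convex losses. For every fixed $0<\zeta<1$, an algorithm that evaluates polynomially many losses and gradients needs $\tilde\Omega(\epsilon^{-3})$ streaming users to find an $\epsilon$-stationary point, even if the services pool their data. Under a margin condition, variance reduction attains this rate. Algorithms that take one gradient per user and keep the two models apart need $\tilde\Omega(\epsilon^{-4})$ users, and MSGD attains this rate. In contrast, $\tilde O(\epsilon^{-2})$ users suffice at both $\zeta=0$ and $\zeta=1$. The models in our hard instances have only $O(\log^2(1/\epsilon))$ parameters.

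## 1 Introduction

A recommender, a translation tool or a chatbot improves by being used. Each person who picks the service leaves a data point, the service adjusts its model, and the new model helps decide whom it attracts next. When several services compete, users are the scarce resource. It therefore matters how many of them must pass through the market before the models settle.

Su and Dean (2024) model this process with boundedly rational users, who pick a random service with probability $\zeta$ and the best one otherwise. In their algorithm, MSGD, the chosen service takes one gradient step on the loss of its new user. They prove asymptotic convergence to stationary points of the average loss that users experience.

In this paper, we ask how fast this convergence can be made. There is reason for optimism: every loss is convex, and a single learner with convex losses makes its gradient smaller than $\epsilon$ after $\tilde O(\epsilon^{-2})$ samples. The only source of non-convexity is the users' choice. We show that a choice between two services already brings the full cost of non-convex stochastic optimization.

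There are two obstacles. First, choice supplies little concavity in high dimension, so we need a hard function of very few variables on a bounded region. We build one from a binary counter in which each increment requires a new hidden direction. Second, the symmetry between the services forces many stationary points, and all of them must be hard to find. We show that stationary points correspond to critical points of an even function on a sphere, and we place the counter at each of these.

Our contributions are as follows. (1) We prove an $\tilde\Omega(\epsilon^{-3})$ lower bound for **fully coordinated services** and match it with a streaming algorithm. (2) We prove an $\tilde\Omega(\epsilon^{-4})$ lower bound for services that use **one gradient per user** and keep their models apart, and we show that MSGD is optimal in this class. (3) We show that both bounds depend on **bounded rationality**: they fail for perfectly rational users and for users with no preference.

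## 2 Related Work

Three lines of research bear on our results.

The first is *learning under user choice*. Ginart et al. (2021) and Dean et al. (2024) study the specialization caused by retraining. Su and Dean (2024) treat streaming data, building on the analysis of online $k$-means by So et al. (2022). Narang et al. (2026) extend asymptotic convergence to users with inherent preferences and show that the limit can serve the whole population poorly. Rates are known for stochastic $k$-means under stability assumptions (Tang and Monteleoni, 2017) and for full-batch methods on sums of minima (Ding et al., 2024). We know of no earlier lower bound that separates stationarity under user choice from convex learning.

The second is the *oracle complexity of stationarity*. The convex stochastic rate is $\tilde\Theta(\epsilon^{-2})$ (Allen-Zhu, 2018; Foster et al., 2019). For general non-convex functions, Arjevani et al. (2023) prove lower bounds of order $\epsilon^{-4}$, and of order $\epsilon^{-3}$ under mean-squared smoothness. We borrow their plan of using noise to delay each link in a chain of hidden directions, a chain that goes back to Carmon et al. (2020). Their functions have dimension polynomial in $1/\epsilon$. Our embedding loses a polynomial factor in the dimension and so cannot use them. Our upper bound adapts SPIDER (Fang et al., 2018), with corrections arranged in a binary tree as in Arora et al. (2023).

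The third is *stationarity in low dimension* (Vavasis, 1993; Bubeck and Mikulincer, 2020; Hollender and Zampetakis, 2023). Zhou et al. (2026) recently proved an $\Omega(\epsilon^{-2})$ bound in dimension seven, for exact evaluations on an unbounded domain; see also arXiv:2612.42959. We need noisy evaluations and a region of bounded diameter. Our recursion, which doubles the length of a descent path at each level, is in the spirit of Klee and Minty (1972).

## 3 Problem Setting

**Notation.** Write $\bar\zeta=1-\zeta$ and $\Lambda=\ln(1/\epsilon)$, with $\epsilon\le1/2$. Tildes hide powers of $\Lambda$. For a function $\phi$, let $\|\phi\|_*$ be the largest of $\sup|\phi|$, $\sup\|\nabla\phi\|$ and the Lipschitz constant of $\nabla\phi$. For an integer $t\ge1$, let $2^{j(t)}$ be the largest power of two dividing $t$.

### 3.1 Users and Services

A *market* consists of a population $\mathcal P$ and a loss $\ell(x,\theta)$, with $\theta\in\mathbb R^d$. Two services deploy $\Theta=(\theta_1,\theta_2)$. Users $x\sim\mathcal P$ arrive independently and pick service $i$ with probability
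$$p_i(x,\Theta)=\zeta/2+\bar\zeta\,\mathbb 1\{\ell(x,\theta_i)<\ell(x,\theta_{3-i})\}.$$
Ties are split evenly.

**Assumption 1.** Each $\ell(x,\cdot)$ is convex, $1$-Lipschitz and $1$-smooth, with $\ell(x,0)\le1$ and $\ell(x,\theta)\ge\|\theta\|/4$.

**Assumption 2.** $\mathcal P$ has a continuous density with bounded support. For some $M\ge1$, all $\theta\ne\theta'$ and all $\lambda>0$,
$$\Pr\big(|\ell(x,\theta)-\ell(x,\theta')|\le\lambda\|\theta-\theta'\|\big)\le M\lambda .$$

Assumption 1 normalizes the loss conditions of Su and Dean and adds coercivity. Assumption 2 is a quantitative counterpart of their requirement that few users be nearly indifferent.

Algorithms may be randomized and have unlimited memory. They access losses as black boxes, in one of two ways.

**General algorithms.** In one *visit*, the algorithm takes a new user, or recalls an earlier one, and evaluates that user's loss and gradient at adaptively chosen models. This permits complete data sharing. For a streaming algorithm, which never recalls users, the number of visits is the number of users.

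**Single-gradient algorithms.** In each round the algorithm deploys some $\Theta$. A new user picks $i$, and the algorithm observes $i$, $\ell(x,\theta_i)$ and $\nabla\ell(x,\theta_i)$. It is *$r$-separated* if it always deploys models with $\|\theta_1-\theta_2\|\ge r$. MSGD is the single-gradient algorithm $\theta_i\leftarrow\theta_i-\eta\nabla\ell(x,\theta_i)$.

### 3.2 Learning Objective

The overall loss is $f(\Theta)=\mathbb E\sum_ip_i(x,\Theta)\ell(x,\theta_i)$. For $\theta_1\ne\theta_2$, ties have probability zero, so dominated convergence gives the formula of Su and Dean (2024, Lemma 4.3):
$$\nabla f(\Theta)=\mathbb E\,G(x,\Theta),\qquad G(x,\Theta)=\big(p_i(x,\Theta)\nabla\ell(x,\theta_i)\big)_{i=1,2}.$$

**Definition 3.1.** $\Theta$ is *$\epsilon$-stationary* if $\theta_1\neq\theta_2$ and $\|\nabla f(\Theta)\|\le\epsilon$.

Su and Dean also exclude equal models. For $\zeta<1$, the objective has a concave kink there.

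## 4 Streaming Algorithms

We first record what is achievable. Proofs are in Appendix A.

### 4.1 Properties of the Objective

Let $\zeta<1$ and $r_*=\bar\zeta/(4M)$, and let $\Theta$ have distinct models.

**Property 1: One-sided smoothness** (Su and Dean, 2024). For all $\Theta'$,
$$f(\Theta')\le f(\Theta)+\langle\nabla f(\Theta),\Theta'-\Theta\rangle+\tfrac12\|\Theta'-\Theta\|^2.$$

**Property 2: Repulsion.** If $\|\theta_1-\theta_2\|\le2r_*$ and $e$ is the unit vector along $\theta_1-\theta_2$, then $\langle\nabla_{\theta_1}f-\nabla_{\theta_2}f,e\rangle\le-r_*$.

**Property 3: Few users switch.** If both $\Theta$ and $\Theta'$ have models at least $r_*$ apart, then
$$\mathbb E\|G(x,\Theta)-G(x,\Theta')\|^2\le(8M/r_*)\|\Theta-\Theta'\|.$$

To *spread* two models that are closer than $r_*$ means to move them symmetrically apart to distance $r_*$. By Property 2, spreading never increases $f$.

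### 4.2 Upper Bounds

The bound in Property 3 is linear in the distance, whereas SPIDER assumes a quadratic one. Corrections at every dyadic lag make up for this.

> **Algorithm 1: Variance-reduced streaming descent**
>
> Set $\eta=\epsilon/8$, $S=\lceil256\epsilon^{-2}\rceil$ and $B=\lceil1024M(1+\log_2S)/(r_*\epsilon)\rceil$. Let $\Theta^0$ be a pair of opposite unit vectors. For $t=0,\dots,S-1$:
>
> 1. If $t=0$, let $\hat G^0$ be the average of $G(x,\Theta^0)$ over $\lceil512\epsilon^{-2}\rceil$ new users.
> 2. If $t>0$, put $t'=t-2^{j(t)}$. Let $\hat G^t$ be $\hat G^{t'}$ plus the average of $G(x,\Theta^t)-G(x,\Theta^{t'})$ over $B2^{j(t)}$ new users.
> 3. Obtain $\Theta^{t+1}$ by spreading $\Theta^t-\eta\hat G^t/\|\hat G^t\|$, with $0/0=0$.
>
> Return a uniformly random one of $\Theta^0,\dots,\Theta^{S-1}$.

The services share their models and gradients, but no user is stored.

**Proposition 4.1.** Under Assumptions 1 and 2, each of the following finds an $\epsilon$-stationary point with probability at least $3/4$.

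(a) For $\zeta<1$: Algorithm 1, which uses $O(M^2\bar\zeta^{-1}\epsilon^{-3}\Lambda^2)$ users.

(b) For $\zeta<1$: MSGD with spreading, started at $\Theta^0$, with $\eta=\epsilon^2/8$ and $N=\lceil256\epsilon^{-4}\rceil$ users, returning a uniformly random iterate. If $\epsilon\le r_*$, the probability that spreading is ever needed is at most $N^2e^{-2r_*^2/\epsilon^2}$.

(c) For $\zeta\in\{0,1\}$: a $1$-separated single-gradient algorithm with $\tilde O(\epsilon^{-2})$ users.

For $\zeta=0$, the point found in (c) is a monopoly. Random choices rule out this shortcut, because they give even an unpopular service a gradient.

## 5 Lower Bound Analysis

**Theorem 5.1.** Fix $\zeta\in(0,1)$ and $q\ge5$, and let $\epsilon$ be sufficiently small. For each of the following classes there is a family of markets satisfying Assumptions 1 and 2, with $d=O(\Lambda^2)$ and $M=O(\Lambda)$, such that every algorithm in the class returns an $\epsilon$-stationary point with probability only $O(\epsilon)$ on some member of the family.

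(a) General algorithms with at most $\epsilon^{-q}$ evaluations and at most $\epsilon^{-3}\Lambda^{-40}$ visits.

(b) For $r\in[\sqrt\epsilon,1]$, the $r$-separated single-gradient algorithms with at most $r^2\epsilon^{-4}\Lambda^{-40}$ users.

Together with Proposition 4.1, this gives the following counts of users when $M$ is a sufficiently large multiple of $\Lambda$.

| Algorithms | $0<\zeta<1$ | $\zeta\in\{0,1\}$ |
|---|---|---|
| General, streaming | $\tilde\Theta(\epsilon^{-3})$ | $\tilde O(\epsilon^{-2})$ |
| Single-gradient, $r_*$-separated | $\tilde\Theta(\epsilon^{-4})$ | $\tilde O(\epsilon^{-2})$ |

In particular, as long as the models stay apart, no choice of step sizes, momentum, minibatches or communication improves the exponent of MSGD.

The next four subsections give the construction. The lemmas are proved in Appendix B. Implied constants may depend on $\zeta$ and $q$.

### 5.1 A Counter with Hidden Keys

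Take $\nu=0$ for part (a) and $\nu=1/2$ for part (b). For positive integers $J$ and $m$, put $T=2^J-1$ and
$$h_j=2^{j-J},\quad \rho_j=h_j^{\nu},\quad b_j=\frac{h_j}{\rho_j^2},\quad A_j=(4j+2)h_j,\quad \kappa=\frac{h_0}{10\rho_0}.$$
For $0\le j<J$, both $\rho_j$ and $b_j$ are nondecreasing and at most $1$.

Fix a smooth $\sigma$ with $\sigma=0$ on $(-\infty,\frac12]$, $\sigma=1$ on $[1,\infty)$ and $0\le\sigma'\le3$. Define $\psi$ by $\psi(0)=0$ and $\psi'(z)=8\max\{0,\min\{z,2-z\}\}$, so that $0\le\psi\le8$.

Consider a complete binary tree with leaves $0,\dots,T$ from left to right. *Node $t$*, for $1\le t\le T$, is the lowest common ancestor of leaves $t-1$ and $t$. It lies at level $j(t)$, where level $0$ is just above the leaves. It carries a unit vector $u_t\in\mathbb R^m$, its *key*. For $y=(y_0,\dots,y_{J-1})\in(\mathbb R^m)^J$, let
$$z_t(y)=\frac{2\langle u_t,y_j\rangle-\|y_j\|}{\rho_j},\qquad j=j(t).$$
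We say that $y$ *hits* key $t$ if $z_t(y)>0$.

The point $y$ defines a random walk down from the root. At node $t$ of level $j$, the walk collects $h_j\psi(z_t)$. With probability $\sigma(z_t)$ it then turns right and collects $A_j$; otherwise it turns left. Let $U(y)$ be its expected total reward and $\pi_t(y)$ the probability that it ends at leaf $t$.

Each leaf offers a faint hint about the next key. For $\omega\in(\mathbb R^m)^T$, let
$$K(y;\omega)=\sum_{t=1}^T\pi_{t-1}(y)\,\langle\omega_t,\chi(y_{j(t)})\rangle,\qquad \chi(v)=\big(1-\sigma(\|v\|/\rho_0)\big)v .$$
With $B_j(\lambda)=\big(b_j+(1-b_j)\sigma(\lambda/4)\big)\lambda^2$, the counter is
$$F(y)=\sum_{j<J}B_j(\|y_j\|)-U(y)-\kappa K(y;u).$$
Write $W(y)=F(y)-\|y\|^2$. To *truncate at $t$* means to replace $z_{t'}$ by $0$ for every $t'>t$.

**Lemma 5.2.**

(i) $\|W\|_*=O(J^2)$. If all $\|\omega_t\|\le1$, then $|K|\le1$, $\|\nabla K\|=O(J)$, and $\nabla K$ is $O(J^2/\rho_0)$-Lipschitz. The same bounds hold after truncation.

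(ii) If $\|\nabla F(y)\|\le\kappa/4$, then $y$ hits key $T$.

(iii) If $y$ hits no key beyond $t$, truncation at $t$ preserves the values and gradients of $F$ and $K$ at $y$. After truncation at $t$, $\pi_{t'}\equiv0$ for all $t'>t$.

### 5.2 Hiding Every Critical Direction

Let $d=2Jm$. On the unit sphere of $\mathbb R^d$, the function $\sum_l l\,e_l^2$ has one antipodal pair of critical points on each axis. At each, at least $d/2$ directions curve the same way, and we insert the counter in those directions.

For $i\le d/2$, let $I_i=\{d/2+1,\dots,d\}$ and $\varsigma_i=1$. For $i>d/2$, let $I_i=\{1,\dots,d/2\}$ and $\varsigma_i=-1$. Put $R=C_0\sqrt d\,J^2$ for a large absolute constant $C_0$. For a function $\phi$ on $\mathbb R^{Jm}$ and a unit vector $e$ in the cap $e_i^2>\frac12$, define
$$y(e)=R\operatorname{sign}(e_i)\big(\sqrt{|l-i|}\,e_l\big)_{l\in I_i},\qquad (\mathcal L\phi)(e)=\varsigma_iR^{-2}\sigma(5e_i^2-3)\,\phi(y(e)).$$
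Outside these disjoint caps, set $\mathcal L\phi=0$. Then $\mathcal L\phi$ is even, and so is
$$H(e)=\sum_l l\,e_l^2+(\mathcal LW)(e).$$
A nonzero $\theta$ *hits* a key if $e=\theta/\|\theta\|$ lies in a cap and $y(e)$ hits that key. We extend functions from the sphere to $\mathbb R^d$ by
$$\overline H(\theta)=\|\theta\|^2\big(1-\sigma(\|\theta\|/2)\big)H(\theta/\|\theta\|).$$
The extension is homogeneous of degree two on the unit ball and vanishes for $\|\theta\|\ge2$. Let $\nabla_S$ denote the gradient on the sphere.

**Lemma 5.3.** We have $\|\overline H\|_*=O(dJ^2)$. If all $\|\omega_t\|\le1$, then $\overline{\mathcal LK(\cdot;\omega)}$ has value and gradient $O(1)$, and for $\nu=0$ its $\|\cdot\|_*$ norm is $O(dJ^2)$. These bounds also hold after truncation. If $\|\nabla_SH(e)\|\le\kappa/(8R)$, then $e$ hits key $T$.

### 5.3 The Market

Let $J$ be the largest integer for which $\kappa\ge\epsilon\Lambda^9$. Set
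$$m=\lceil8(q+8)\Lambda\rceil,\qquad s=\frac1{8\sqrt d},\qquad\gamma=\frac{\gamma_0}{dJ^2},$$
where $\gamma_0$ is a small constant depending on $\zeta$. Then
$$d\asymp\Lambda^2,\quad R\asymp\Lambda^3,\quad\gamma\asymp\Lambda^{-4},\quad s\asymp\Lambda^{-1},\quad\kappa\asymp\epsilon\Lambda^9,\quad T\asymp\kappa^{-1/(1-\nu)}.\tag{1}$$

Let $g_0(\theta)$ equal $\frac12\|\theta\|^2$ for $\|\theta\|\le3$ and $3\|\theta\|-\frac92$ otherwise. Put $g=g_0+\gamma\overline H$. A user is $x=(\beta,\xi,\omega)$ with $\beta\in\mathbb R$ and $\xi\in\mathbb R^d$. The loss is $\ell=\tilde\ell/4$, where
$$\tilde\ell(x,\theta)=3+g(\theta)+\beta+\langle\xi,\theta\rangle+\langle\omega,\Psi(\theta)\rangle.$$
The last term depends on the case.

- In case (a), $\omega\in(\mathbb R^m)^T$ and $\langle\omega,\Psi\rangle=\gamma\,\overline{\mathcal LK(\cdot;\omega)}$. Each user carries a noisy copy of every hint.
- In case (b), $\omega\in\mathbb R$ and $\Psi=\gamma g_0$. Each user has a slightly random curvature, which limits what the choice reveals.

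In both cases $g$ and $\Psi$ are even. By Lemma 5.3, for any prescribed $\alpha\in(0,1/20]$ we can choose $\gamma_0$ so that $\|\gamma\overline H\|_*\le\alpha$ and $\Psi$ is $\alpha$-Lipschitz. In case (a) we can also ensure that $\|\langle\omega,\Psi\rangle\|_*\le\alpha$ whenever all $\|\omega_t\|\le1$.

Let $\mathcal N=N(0,s^2I)$. Call $\beta$, $\xi$ and the $\omega_t$ (or the scalar $\omega$) the *blocks* of $x$. To obtain $\mathcal P$, multiply the density of $\mathcal N$ by a continuous cutoff with values in $[0,1]$ and renormalize. The cutoff equals $1$ when every block has norm at most $\frac14$, and $0$ when some block has norm at least $\frac12$.

**Lemma 5.4.** For all keys, this market satisfies Assumptions 1 and 2 with $M=7/s$. The total variation distance between $\mathcal P$ and $\mathcal N$ is $e^{-\Omega(\Lambda^2)}$.

Without the perturbations, the services would settle at opposite points along an arbitrary axis. The next lemma shows that $H$ selects the axis.

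**Lemma 5.5.** If $\alpha$ is small enough in terms of $\zeta$, then $\theta_1-\theta_2$ hits key $T$ at every $\epsilon$-stationary point.

### 5.4 Keys Are Learned Slowly

A key is too unlikely to be hit by guessing, so it must be estimated from its hint. The hint has size $\kappa$ against noise of size $s$, and it becomes visible only after the previous key is hit.

**Lemma 5.6.** Let the keys be independent and uniform on the sphere. Put $n=\lfloor s^2/\kappa^2\rfloor$ in case (a) and $n=\lfloor c_1r^2s^2/\kappa^2\rfloor$ in case (b), for a small constant $c_1>0$. Consider an algorithm of the corresponding type with at most $nT$ visits and $\epsilon^{-q}$ evaluations. The difference of its output models hits key $T$ with probability $O(\epsilon)$.

*Proof of Theorem 5.1.* By (1), $nT$ has order $\epsilon^{-3}\Lambda^{-29}$ in case (a) and $r^2\epsilon^{-4}\Lambda^{-38}$ in case (b). Both exceed the stated budgets. In case (b), each round counts as one visit and two evaluations, so there are at most $\epsilon^{-q}$ evaluations. By Lemmas 5.5 and 5.6, the success probability averaged over the keys is $O(\epsilon)$. It is therefore $O(\epsilon)$ for some fixed keys. Lemma 5.4 shows that this market is admissible. ∎

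## 6 Discussion

For two services, the asymptotic guarantee for MSGD can be sharpened to a rate of $\epsilon^{-4}$. Sharing models and evaluating each user four times improves the exponent to $3$. No further coordination recovers the convex exponent $2$.

Several questions remain. Our lower bounds treat the loss as a black box, so they do not rule out faster methods for a particular known loss such as least squares. We treat only two services, and we have not optimized the logarithms or the dependence on $M$ and $\zeta$. Finally, our proof of Theorem 5.1(b) needs separation, because a choice between nearly equal models reveals information about curvature. We do not know whether single-gradient services can always use this information to reach $\epsilon^{-3}$.

## A Proofs of the Upper Bounds

### A.1 Properties of the Objective

Write $D=\ell(x,\theta_1)-\ell(x,\theta_2)$ and $\lambda=\|\theta_1-\theta_2\|$.

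**Property 1.** Freezing the choices can only increase the loss, so $f(\Theta')\le\mathbb E\sum_ip_i(x,\Theta)\ell(x,\theta_i')$. Now apply the smoothness of $\ell$.

**Property 2.** Smoothness gives $\langle\nabla\ell(x,\theta_1),e\rangle\le D/\lambda+\lambda/2$ and $-\langle\nabla\ell(x,\theta_2),e\rangle\le-D/\lambda+\lambda/2$. Also $(p_1-p_2)D=-\bar\zeta|D|$, and Assumption 2 gives $\mathbb E|D|/\lambda\ge\int_0^{1/M}(1-Mt)\,dt=1/(2M)$. The inner product is therefore at most $-2r_*+\lambda/2\le-r_*$.

**Property 3.** Let $\delta=\|\Theta-\Theta'\|$. If $\delta>1$, use $\|G\|\le1$. Otherwise, note that a user's favorite changes only if $|D|\le\sqrt2\,\delta$, which has probability at most $\sqrt2M\delta/r_*$. The difference has norm at most $\delta+\sqrt2$ for these users and at most $\delta$ for the rest. Its second moment is at most $2\delta^2+4\sqrt2M\delta/r_*\le8M\delta/r_*$. ∎

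### A.2 Proof of Proposition 4.1

Note that $f\ge0$ and $f(\Theta^0)\le2$.

**(a)** Each iteration, including spreading, moves $\Theta$ by at most $2\eta$. By Property 3, each correction has conditional variance at most $16M\eta/(r_*B)$. The error $E^t=\hat G^t-\nabla f(\Theta^t)$ is the initial error plus at most $1+\log_2S$ martingale differences, one for each nonzero binary digit of $t$. Hence $\mathbb E\|E^t\|^2\le\epsilon^2/256$. Property 1 gives
$$f(\Theta^{t+1})\le f(\Theta^t)-\eta\|\nabla f(\Theta^t)\|+2\eta\|E^t\|+\eta^2/2.$$
Summing, the expected gradient norm of the output is at most $2/(\eta S)+\epsilon/8+\eta/2\le\epsilon/4$. Markov's inequality gives the success probability. The corrections use at most $BS(1+\log_2S)$ users.

**(b)** An MSGD step has conditional mean $-\eta\nabla f$ and length at most $\eta$. By Property 1, the expected squared gradient of the output is at most $2/(\eta N)+\eta/2\le\epsilon^2/8$. Apply Markov's inequality again.

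One step changes the distance between the models by at most $\eta\le r_*/2$. While the distance is at most $2r_*$, its conditional drift is at least $\eta r_*$, by Property 2 and convexity of the norm. Suppose it first falls below $r_*$ exactly $n$ steps after it last entered $[0,2r_*]$. Its martingale part over those steps is then at most $-r_*/2-n\eta r_*$. For a given interval, Azuma's inequality bounds the probability of this by
$$\exp\big(-(r_*/2+n\eta r_*)^2/(8n\eta^2)\big)\le e^{-r_*^2/(4\eta)}.$$
There are at most $N^2$ intervals.

**(c)** The risk $\mathcal R(\theta)=\mathbb E\ell(x,\theta)$ is convex and $1$-smooth, with a minimizer of norm at most $4$. For such a function, $\tilde O(\epsilon^{-2})$ unbiased gradients of variance at most $1$ suffice to find $\hat\theta$ with $\mathbb E\|\nabla\mathcal R(\hat\theta)\|\le\epsilon/16$ (Foster et al., 2019).

Run that method on service 1 while keeping $\|\theta_2\|>4(1+\|\theta_1\|)$. Then nobody prefers service 2, so each user picks service 1 with probability at least $1/2$, independently of $x$. For $\zeta=0$, return $\hat\theta$ with such a distant second model. For $\zeta=1$, return $\hat\theta$ with a second model at distance $\epsilon/2$. Either output is $\epsilon$-stationary when $\|\nabla\mathcal R(\hat\theta)\|\le\epsilon/2$, which has probability at least $7/8$. A constant factor more users supplies the required gradients with probability at least $7/8$. ∎

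## B Omitted Proofs

### B.1 Proof of Lemma 5.2

**(i)** Let node $t$ have level $j$. Away from $y_j=0$ we have $\|\nabla z_t\|\le3/\rho_j$ and $\|\nabla^2z_t\|\le1/(\rho_j\|y_j\|)$. Both $\sigma'(z_t)$ and $\psi'(z_t)$ are $O(\min\{1,\|y_j\|/\rho_j\})$. Hence $\sigma(z_t)$ and $\psi(z_t)$ are continuously differentiable everywhere, with gradients of size $O(1/\rho_j)$ that are $O(1/\rho_j^2)$-Lipschitz.

Let $U_t$ be the expected reward of a walk started at node $t$. In terms of its left and right children,
$$U_t=h_j\psi(z_t)+(1-\sigma(z_t))U_{\rm L}+\sigma(z_t)(A_j+U_{\rm R}).\tag{2}$$
Since $A_{j+1}=2A_j+8h_j$, induction gives $U_{\rm L},U_{\rm R}\in[0,A_j]$. They depend only on $y_0,\dots,y_{j-1}$. So the first and second derivatives of $U_t$ in $y_j$ are $O(Jh_j/\rho_j)$ and $O(Jh_j/\rho_j^2)$.

Derivatives that involve only lower levels are convex combinations of those of the children, so these bounds pass up the tree unchanged. For $i<j$, the mixed derivative in $y_i$ and $y_j$ is then $O(Jh_i/(\rho_i\rho_j))$. Every block of the Hessian is thus $O(J)$, and $\|U\|_*=O(J^2)$.

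Each $\pi_t$ is a product of one factor per level. Differentiating and summing over the leaves gives $\sum_t\|\nabla\pi_t\|=O(J/\rho_0)$ and $\sum_t\|\nabla^2\pi_t\|=O(J^2/\rho_0^2)$ almost everywhere. Moreover $\|\chi\|\le\rho_0$, $\|D\chi\|\le4$ and $\|D^2\chi\|=O(1/\rho_0)$. The product rule gives the bounds on $K$.

Finally, $\kappa\le\rho_0$, and each $B_j(\|y_j\|)-\|y_j\|^2$ has $\|\cdot\|_*$ norm $O(1)$. This bounds $W$. Truncation affects none of these estimates.

**(ii)** Give leaf $t-1$ the terminal reward $\kappa\langle u_t,\chi(y_{j(t)})\rangle$, and give leaf $T$ none. These rewards lie in $[-h_0,h_0]$. The expected rewards $V_t$ again satisfy (2), and at the root they equal $U+\kappa K(\cdot;u)$. By induction, the children of a level-$j$ node have values in $[-h_0,A_j-h_0]$. In particular $A_j+V_{\rm R}-V_{\rm L}\ge0$.

Suppose that $\|\nabla F(y)\|\le\kappa/4$ and that the walk reaches node $t$, of level $j$, with probability one. Write $y_j=\lambda\hat y$ with $\lambda\ge0$ and $\|\hat y\|=1$. Among the leaves below node $t$, only leaf $t-1$ has a reward involving $y_j$. Therefore
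$$\nabla_{y_j}F=X-\kappa\pi_{t-1}D\chi(y_j)^\top u_t,\qquad X=(B_j'(\lambda)+\mu)\hat y-2\mu u_t,\tag{3}$$
where
$$\mu=\frac{h_j\psi'(z_t)+\sigma'(z_t)(A_j+V_{\rm R}-V_{\rm L})}{\rho_j}\ge\frac{h_j\psi'(z_t)}{\rho_j}.$$
We claim that if $z_t\le1$, then
$$\|X-\kappa'u_t\|\ge\max\{b_j\lambda,\kappa'/2\}\quad\text{for all }\kappa'\ge0.\tag{4}$$
To see this, write $X-\kappa'u_t=a\hat y-a'u_t$, where $a=B_j'(\lambda)+\mu\ge2b_j\lambda$ and $a'=2\mu+\kappa'\ge\kappa'$.

- If $\langle\hat y,u_t\rangle\le3/4$, the squared norm is at least $(a^2+a'^2)/4$.
- If $\langle\hat y,u_t\rangle>3/4$, then $1\ge z_t\ge\lambda/(2\rho_j)$. Thus $\lambda\le2$, $B_j'(\lambda)=2b_j\lambda$ and $\mu\ge4b_j\lambda$. The norm is at least $a'-a\ge2b_j\lambda+\kappa'$.

This proves (4).

If $z_t>1$, the walk surely turns right. If $z_t\le1$, then (3) and (4) with $\kappa'=0$ give $b_j\lambda\le\kappa/4+4\kappa$. Since $\kappa=b_0\rho_0/10$, we get $\lambda<\rho_0/2$. Hence $z_t<1/2$, the walk surely turns left, and $D\chi(y_j)=I$.

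By induction from the root, the walk is deterministic. Suppose it ends at leaf $t-1$ for some $t\le T$. Then it turns left at node $t$, and $\pi_{t-1}=1$. Now (3) and (4) with $\kappa'=\kappa$ give $\|\nabla F\|\ge\kappa/2$, a contradiction. So the walk ends at leaf $T$, which requires $z_T>0$.

**(iii)** Where $z_{t'}\le0$, the functions $\sigma(z_{t'})$ and $\psi(z_{t'})$ vanish together with their gradients. Reaching leaf $t'$ requires a right turn at node $t'$. ∎

### B.2 Proof of Lemma 5.3

On each component of a cap, $y(e)$ is linear with operator norm at most $R\sqrt d$. The norm bounds follow from Lemma 5.2(i) and the chain rule. Extension from the sphere costs only an absolute constant factor. For large $C_0$ we also obtain $\|\nabla_S\mathcal LW\|=O(\sqrt d\,J^2/R)\le0.1$.

Suppose that $e_i^2\le0.8$ for all $i$. Then
$$\Big\|\nabla_S\sum_l l\,e_l^2\Big\|^2=2\sum_{i,l}(i-l)^2e_i^2e_l^2\ge2\Big(1-\sum_ie_i^4\Big)\ge0.4,$$
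so $\|\nabla_SH(e)\|>0.5>\kappa/(8R)$.

Otherwise $e_i^2>0.8$ for some $i$. Near $e$, use the coordinates $v_l=\operatorname{sign}(e_i)e_l$ for $l\ne i$. In these coordinates,
$$H=i+\sum_{l\notin I_i,\ l\ne i}(l-i)v_l^2+\varsigma_iR^{-2}F(y(e)).$$
The map $v\mapsto e$ has derivative of norm at most $2$. Differentiating in the coordinates $l\in I_i$ gives $\|\nabla F(y(e))\|\le2R\|\nabla_SH(e)\|\le\kappa/4$. Lemma 5.2(ii) applies. ∎

### B.3 Proof of Lemma 5.4

On the support of $\mathcal P$,
$$\tilde\ell=3+\beta+\langle\xi,\theta\rangle+(1+\alpha')g_0+\phi,$$
where $|\beta|,\|\xi\|\le\frac12$, $|\alpha'|\le\alpha$, $\|\phi\|_*\le2\alpha$, and $\phi$ vanishes for $\|\theta\|\ge2$. This function is strongly convex on $\|\theta\|<3$. On $\|\theta\|>2$ it agrees with a convex function. It is therefore convex.

It is also $4$-Lipschitz and $2$-smooth, and $\tilde\ell(x,0)\le3.5$. From $g_0\ge\max\{0,2\|\theta\|-2\}$ we get $\tilde\ell\ge\|\theta\|$. This proves Assumption 1.

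Every block has dimension at most $d$. By Gaussian concentration, its norm exceeds $\frac14=2s\sqrt d$ with probability at most $e^{-d/2}$. The cutoff thus removes mass at most $(T+2)e^{-d/2}=e^{-\Omega(\Lambda^2)}$, which bounds the total variation distance. In particular $\mathcal P\le2\mathcal N$.

Under $\mathcal N$, the difference $\ell(x,\theta)-\ell(x,\theta')$ is normal with standard deviation at least $s\|\theta-\theta'\|/4$. Assumption 2 follows, since $16/(s\sqrt{2\pi})\le7/s$. ∎

### B.4 Proof of Lemma 5.5

Until the last paragraph, implied constants depend only on $\zeta$ and not on $\alpha$. Write $\theta_1=c+v$, $\theta_2=c-v$ and $e=v/\|v\|$.

**The gradient equations.** Let $\Phi(\theta)=(1,\theta,\Psi(\theta))$, so that $\tilde\ell=3+g+\langle x,\Phi\rangle$. Under $\mathcal N$, the gradient of $\tilde\ell$ has second moment $O(1)$. By Lemma 5.4 and Cauchy–Schwarz, replacing $\mathcal P$ by $\mathcal N$ changes $\mathbb EG$ by less than $\epsilon$. So $\mathbb E_{\mathcal N}[p_i\nabla\tilde\ell(x,\theta_i)]=O(\epsilon)$ for both $i$.

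Let $Z$ be standard normal with density $\varphi$, and define
$$\Delta=\Phi(\theta_1)-\Phi(\theta_2),\qquad\tau=\frac{g(\theta_1)-g(\theta_2)}{s\|\Delta\|},\qquad a=\Pr(Z>\tau).$$
Under $\mathcal N$, a user prefers service 1 with probability $a$. The market shares are $w_1=\zeta/2+\bar\zeta a$ and $w_2=1-w_1$, both at least $\zeta/2$. The integral of $x$ over the users who prefer service 1 is $-s\varphi(\tau)\Delta/\|\Delta\|$.

Since $\Psi$ is even and $\alpha$-Lipschitz,
$$\delta:=\frac{\|\Psi(\theta_1)-\Psi(\theta_2)\|}{2\|v\|}\le\alpha\min\Big\{1,\frac{\|c\|}{\|v\|}\Big\}.\tag{5}$$
We have $\|\Delta\|=2\|v\|\sqrt{1+\delta^2}$, so $D\Phi(\theta_i)^\top\Delta/\|\Delta\|=e+O(\delta)$. With $\epsilon'=\epsilon+s\delta$, stationarity becomes
$$\nabla g(\theta_1)=\frac{\bar\zeta s\varphi(\tau)}{w_1}e+O(\epsilon'),\qquad\nabla g(\theta_2)=-\frac{\bar\zeta s\varphi(\tau)}{w_2}e+O(\epsilon').\tag{6}$$
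Both right-hand sides are $O(s)$, whereas $\|\nabla g(\theta)\|\ge\min\{\|\theta\|,3\}-\alpha$. For small $\epsilon$, both models therefore lie in the open unit ball.

**The models are nearly opposite.** The gradient of $\gamma\overline H$ is odd and $\alpha$-Lipschitz. Hence, on the unit ball,
$$\Big\|\frac{\nabla g(c+v)+\nabla g(c-v)}2-c\Big\|\le\alpha\|c\|,\qquad\Big\|\frac{\nabla g(c+v)-\nabla g(c-v)}2-v\Big\|\le\alpha\|v\|.$$
Apply the first bound with $tv$ in place of $v$ and integrate over $t\in[0,1]$. This gives $|g(\theta_1)-g(\theta_2)|\le2(1+\alpha)\|c\|\|v\|$, and so $s|\tau|\le(1+\alpha)\|c\|$.

The function $\varphi(\tau)/\Pr(Z>\tau)$ has derivative $1-\operatorname{Var}(Z\mid Z>\tau)$, which lies in $(0,1)$. Also $w_1w_2\ge a(1-a)$. Therefore
$$\varphi(\tau)\Big|\frac1{w_1}-\frac1{w_2}\Big|\le\bar\zeta\Big|\frac{\varphi(\tau)}a-\frac{\varphi(-\tau)}{1-a}\Big|\le2\bar\zeta|\tau|.$$
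Averaging the two equations in (6) now gives
$$(1-\alpha)\|c\|\le\bar\zeta^2(1+\alpha)\|c\|+O(\epsilon').$$
Since $\bar\zeta<1$, we conclude that $\|c\|=O(\epsilon')$ for small $\alpha$.

By (5), $\epsilon'\le2\alpha s$ for small $\epsilon$. Thus $|\tau|=O(\alpha)\le1$. Subtracting the equations in (6) then shows that $\|v\|=\Omega(s)$, again for small $\alpha$. Returning to (5), we get $\epsilon'=\epsilon+O(\alpha\|c\|)=\epsilon+O(\alpha\epsilon')$. Hence both $\epsilon'$ and $\|c\|$ are $O(\epsilon)$.

**The axis is nearly critical.** By (6), the component of $\nabla g(v)$ orthogonal to $e$ is $O(\epsilon)$. By homogeneity, this component equals $\gamma\|v\|\nabla_SH(e)$. So $\|\nabla_SH(e)\|=O(\epsilon/(\gamma s))=O(\epsilon\Lambda^5)$. For small $\epsilon$ this is less than $\kappa/(8R)\asymp\epsilon\Lambda^6$, and Lemma 5.3 applies. ∎

### B.5 Proof of Lemma 5.6

The number of users is polynomial in $1/\epsilon$. By Lemma 5.4, we may draw them from $\mathcal N$ at a cost of $o(\epsilon)$ in probability.

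**A truncated run.** Divide the visits into phases $t=0,\dots,T-1$ of $n$ visits each. In phase $t$, answer evaluations and generate choices using the loss truncated at $t$. Call every evaluated or deployed model a *query*. Count the difference of the output models as one more query, made in the last phase.

Let $\mathcal E_t$ be the event that a query in phase $t$ hits a key beyond $t$. If no $\mathcal E_t$ occurs, Lemma 5.2(iii) shows that the true run and the truncated run coincide, and the output does not hit key $T$. It remains to bound $\Pr(\mathcal E_t)$ in the truncated run.

**A reference run.** Fix $t$. Up to the end of phase $t$, the keys beyond $t$ enter only through the hint $\kappa\pi_t\langle u_{t+1},\chi\rangle$, and only during phase $t$. Let $\Pr_0$ describe the run with this hint deleted. Its queries through phase $t$ are independent of $u_{t+1},\dots,u_T$.

A uniform unit vector in $\mathbb R^m$ has inner product above $\frac12$ with a fixed unit vector with probability at most $e^{-m/8}$ (Ball, 1997, Lemma 2.2). Since $T\le\epsilon^{-2}$,
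$$\Pr\nolimits_0(\mathcal E_t)\le2\epsilon^{-q}Te^{-m/8}\le2\epsilon^6.$$
We show below that, for any fixed keys, the likelihood ratio of the two runs has second moment at most $e$ under $\Pr_0$. Cauchy–Schwarz then gives $\Pr(\mathcal E_t)\le\sqrt{2e}\,\epsilon^3$. Summing over the phases proves the lemma.

**Case (a).** Condition on the keys, the algorithm's random seed, and every user's blocks other than $\omega_{t+1}$. The truncated loss involves $\omega_{t+1}$ and $u_{t+1}$ only through $\omega_{t+1}-\kappa u_{t+1}$.

The blocks $\omega_{t+1}$ play no role before phase $t$, even for users who were visited earlier. List the users of this phase in order of their first visit within it. The run is then a function of at most $n$ independent vectors with law $N(-\kappa u_{t+1},s^2I)$. The reference run is the same function of vectors with law $N(0,s^2I)$. The second moment is at most $\exp(n\kappa^2/s^2)\le e$.

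**Case (b).** Deleting the hint subtracts the same function $\phi$ from every user's $\tilde\ell$. By Lemma 5.3, $\phi$ has value and gradient $O(\gamma\kappa)$, and it vanishes for $\|\theta\|\ge2$.

Fix deployed models at distance $\lambda\ge r$, fix $i$, and put $i'=3-i$. We claim there is $x^*=(\beta^*,\xi^*,\omega^*)$ of norm $O(\kappa/r)$ such that
$$\beta^*+\langle\xi^*,\cdot\rangle+\omega^*\gamma g_0$$
matches $\phi$ in value at both models and in gradient at $\theta_i$. If both models have norm above $2$, take $x^*=0$. Otherwise, write
$$\mathcal D[\phi]=\phi(\theta_{i'})-\phi(\theta_i)-\langle\nabla\phi(\theta_i),\theta_{i'}-\theta_i\rangle,\qquad\lambda_1=\min\{\lambda,1\}.$$
The function $g_0$ is convex, and its Hessian is the identity on the ball of radius $3$. This gives two cases.

- If $\|\theta_i\|\le2$, then $\mathcal D[g_0]\ge\lambda\lambda_1/2$ and $|\mathcal D[\phi]|=O(\gamma\kappa\lambda)$.
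- If $\|\theta_i\|>2\ge\|\theta_{i'}\|$, then $\mathcal D[g_0]\ge\lambda_1^2/2$ and $|\mathcal D[\phi]|=|\phi(\theta_{i'})|=O(\gamma\kappa\lambda_1)$.

In both cases $\omega^*=\mathcal D[\phi]/(\gamma\mathcal D[g_0])$ is $O(\kappa/r)$. Choose $\xi^*$ to match the gradient at $\theta_i$. Choose $\beta^*$ to match the value at a model of norm at most $2$. Both are $O(\kappa/r)$, and the other value matches by the choice of $\omega^*$. This proves the claim.

Consider the report "service $i$ was chosen, with this loss and this gradient", which is blank if $i$ is not chosen. It is a randomized function of the three matched quantities. For this report, restoring the hint is therefore equivalent to shifting $x$ by $x^*$. By data processing, the $\chi^2$-divergence of the report is at most $\exp(\|x^*\|^2/s^2)-1$. This is $O(\kappa^2/(r^2s^2))$, since $r\ge\sqrt\epsilon$ makes the exponent small.

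The $\chi^2$-divergence of the whole observation splits into an integral over $\{i=1\}$ and one over $\{i=2\}$. Each is at most the divergence of the corresponding report. Conditioning round by round, the second moment of the likelihood ratio is at most
$$\big(1+O(\kappa^2/(r^2s^2))\big)^n,$$
which is at most $e$ when $c_1$ is small enough. ∎
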